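\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Om}{\Omega}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\calC}{\mathcal C}
\newcommand{\pmin}{p_{\min}^\circ}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of Certified Equilibrium Implementation\\
under Opaque Partial Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Li study persuasion when commitment binds only with some
probability and the receiver learns the recommendation policy from a certified
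sample.  Their main theorem says that, beyond an explicit sample size, a public
obedience test activates an exact perfect Bayesian equilibrium with high
probability.  Their proof shows that the posterior concentrates, that the
receiver's conditional beliefs converge, and that her payoff gaps are stable.
We prove the full theorem without these three estimates.  Because the test is
linear in the likelihoods, a failed test is itself an upper bound on the true
likelihood of the sample.  A square root and a sum over samples finish the
argument.  The shorter proof gives a stronger result: the bound on the failure
probability depends on the obedience margin $\gamma$ through $\gamma^{-1/2}$
instead of $\gamma^{-1}$, and it is tight in the worst case up to a factor of
two.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In Bayesian persuasion, the receiver knows the rule that produces her
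recommendations and knows that the sender must abide by it~\cite{KG2011}.
Whether she is willing to follow is then decided by finitely many linear
inequalities in the joint law of state and recommendation~\cite{BM2016}.

Zhang and Li~\cite{ZL2026} weaken both premises.  The rule depends on a type
that the receiver does not observe, and it binds the sender only with
probability $\rho$.  Before play, the receiver sees $N$ certified
state--recommendation pairs.  Communication opens if the predictive law
computed from this transcript passes an obedience test.  Two questions arise.
Does a passed test yield an equilibrium?  How large must $N$ be for the test to
pass?  Their main result, Theorem~6.7 together with the equilibrium statement
of Theorem~6.3 that it incorporates, answers both.

The first question is a check of the definition of equilibrium.  The work lies
in the second.  The proof in~\cite{ZL2026}, which is the only one we know,
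follows the chain
\[
\text{likelihoods}\ \Longrightarrow\
\text{type posterior}\ \Longrightarrow\
\text{state beliefs}\ \Longrightarrow\
\text{payoff gaps}\ \Longrightarrow\
\text{acceptance}.
\]
It normalizes twice, once to form the posterior and once to condition on a
message, and it must then control the resulting ratios.  But the test is
homogeneous, so neither normalization affects its outcome.  It fails on a
feasible transcript only when a sum of the form
\[
\sum_{\text{types}}\ \text{prior}\times\text{likelihood}\times
\text{obedience slack}
\]
is negative.  The true type has positive slack and every other type has bounded
slack.  Hence the true likelihood of a rejected transcript is at most a fixed
combination of the false likelihoods, and this is all that the proof needs.

The paper makes two contributions.
\begin{enumerate}[leftmargin=1.8em,label=(\roman*)]
\item \emph{A direct proof.}
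We prove the theorem of Zhang and Li under their hypotheses, with their sample
size and all their boundary cases.  The proof has no auxiliary lemma and
invokes no outside result; see Theorems~\ref{thm:pbe} and~\ref{thm:entry}.
\item \emph{A sharper guarantee.}
The argument replaces a factor $1+\kappa$ in their failure bound by
$\sqrt\kappa$, where $\kappa$ is inversely proportional to the obedience
margin.  The new bound covers all later sample sizes simultaneously and cannot
be lowered in general by more than a factor of two; see
Propositions~\ref{prop:uniform} and~\ref{prop:tight}.
\end{enumerate}
The model and the implementation theorem belong to Zhang and Li.  We do not
revisit their separate results on identification, empirical auditing, or
design.

Section~\ref{sec:literature} credits the ingredients,
Section~\ref{sec:environment} sets out the model,
Section~\ref{sec:implementation} states the results, and
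Section~\ref{sec:conclusion} concludes.  Appendix~\ref{app:main} contains the
entire proof of the main theorem.  Appendix~\ref{app:refinements} proves the
two refinements, on which the main theorem does not depend.

\section{Relation to the Literature}
\label{sec:literature}

\paragraph{Partial commitment and receiver inference.}
Commitment that holds with an exogenous probability is analyzed by
Min~\cite{Min2021} and by Lipnowski, Ravid, and Shishkin~\cite{LRS2022}.
Probine, Karabag, and Topcu~\cite{PKT2025} keep full commitment but require the
receiver to estimate the scheme from repeated play.  The model
of~\cite{ZL2026} has both features, and we adopt it unchanged.

\paragraph{The original proof.}
The closest work is the proof in~\cite{ZL2026}.  Its Lemma~6.5 bounds the
expected posterior mass of the false types and applies Markov's inequality.
Its Lemma~6.6 writes each conditional state belief as a mixture, bounds the
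weight of the false component, deduces an $L_1$ estimate, converts that
estimate into a payoff gap, and solves for an admissible posterior mass.  We
use neither lemma.  From the proof of the first we retain two elementary
facts: the square root is subadditive, and affinities multiply over independent
observations.  The rest is replaced by the single linear inequality
\eqref{eq:linear}.  Zhang and Li do invoke linearity, to observe that
calibration is unnecessary when every type is obedient.  Our point is that
linearity also handles disobedient types.  Our equilibrium check is their
argument, carried out directly in the continuation game.

\paragraph{Affinity bounds and Bayesian decisions.}
Bounding an error probability by the geometric mean of two likelihoods is the
classical Bhattacharyya method; see Kailath~\cite{Kailath1967} and Hellman and
Raviv~\cite{HR1970}.  Birg\'e~\cite[Section~2]{Birge2014} applies it to
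countable priors, with the same square-root dependence on a likelihood
threshold that appears here.  Sums of square roots of prior masses occur in
Walker's work on consistency~\cite{Walker2004}.  Moscarini and
Smith~\cite{MS2002} and Park and Lee~\cite{PL2026} obtain asymptotic rates for
finite Bayesian decision problems, and the latter also work with unnormalized
likelihood-weighted losses.  We claim no new statistical technique.  What is
new is the direct reduction of the obedience test to this classical
calculation, and the bound that results.

\section{The Calibration and Deployment Environment}
\label{sec:environment}

\subsection{Primitives and obedience margins}

The state space $\Om$, the action space $\A$, and the type space $\Theta$ are
finite, and the message space is $\M=\A$.  The priors $\mu\in\Delta(\Om)$ and
$\lambda_0\in\Delta(\Theta)$ have full support.  The receiver's payoff is
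$u_R:\A\times\Om\to[0,1]$, and $\rho\in[0,1]$ is the binding probability.  Each
type $\theta$ comes with a sender payoff $u_S^\theta:\A\times\Om\to[0,1]$ and
two installed kernels $\pi^\theta,\overline\sigma^\theta:\Om\to\Delta(\M)$,
where
\begin{equation}
\supp\overline\sigma^\theta(\cdot\mid\omega)
\subseteq\argmax_{a\in\A}u_S^\theta(a,\omega)
\qquad\text{for all }\theta,\omega.
\label{eq:sender-best}
\end{equation}
All of this is common knowledge.  The \emph{reduced form} of type $\theta$ is
the distribution on $\Om\times\M$ given by
\begin{equation}
x^\theta_{\omega m}
=\mu(\omega)\bigl[\rho\,\pi^\theta(m\mid\omega)
+(1-\rho)\,\overline\sigma^\theta(m\mid\omega)\bigr].
\label{eq:reduced-form}
\end{equation}
For a distribution $x$ on $\Om\times\M$, define the linear functions
\[
p_m(x)=\sum_\omega x_{\omega m},
\qquad
D_{m,a}(x)=\sum_\omega x_{\omega m}\bigl[u_R(m,\omega)-u_R(a,\omega)\bigr].
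\]
We say that $x$ \emph{has margin} $\tau\ge0$ if $D_{m,a}(x)\ge\tau p_m(x)$ for
all $m$ and all $a\ne m$.  For a message with $p_m(x)=0$ this condition reads
$0\ge0$.

\subsection{Stage I: calibration and the public test}

A type $\theta\sim\lambda_0$ is drawn once and is hidden from the receiver.  A
certifier publishes $Z_N\sim(x^\theta)^{\otimes N}$.  Neither player moves or
earns a payoff at this stage.  A transcript $z=((\omega_t,m_t))_{t=1}^N$ has
likelihoods $L_\theta(z)=\prod_t x^\theta_{\omega_tm_t}$, and it is
\emph{feasible} if one of them is positive.  In that case the posterior and the
predictive law are
\begin{equation}
\lambda_N(\theta\mid z)
=\frac{\lambda_0(\theta)L_\theta(z)}
{\sum_\vartheta\lambda_0(\vartheta)L_\vartheta(z)},
\qquad
\overline x_N(z)=\sum_\theta\lambda_N(\theta\mid z)\,x^\theta.
\label{eq:predictive}
\end{equation}
The test at level $\tau$ accepts the transcripts in
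\[
\calC_N(\tau)=\{z:\ z\text{ is feasible and }\overline x_N(z)
\text{ has margin }\tau\}.
\]
After any other transcript there is no communication, and the receiver best
responds to $\mu$.

\subsection{Stage II: deployment}

An accepted transcript $z$ starts a game $\Gamma(z)$ with type distribution
$\lambda_N(\cdot\mid z)$.  Only the \emph{active} types, those of positive
posterior probability, belong to this game.  Nature draws $\omega\sim\mu$ and
$c\sim\operatorname{Bernoulli}(\rho)$, independently of each other and of
$(\theta,z)$.  A value of $c$ that has probability zero is deleted from the
tree.  When $c=1$, a device sends $m\sim\pi^\theta(\cdot\mid\omega)$.  When
$c=0$, the sender picks $m$ knowing $(z,\theta,\omega)$.  The receiver sees only
$(z,m)$ and picks $a$.  The players receive $u_S^\theta(a,\omega)$ and
$u_R(a,\omega)$.

\begin{definition}[Equilibrium, as in {\cite[Definition~3.3]{ZL2026}}]
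A perfect Bayesian equilibrium (PBE) of $\Gamma(z)$ consists of strategies and,
at each receiver information set, a belief over its hidden histories
$(\theta,\omega,c)$.  Strategies must be sequentially rational everywhere, and
beliefs must obey Bayes' rule at information sets of positive probability.
\end{definition}

\section{Post-calibration Implementation and Finite-sample Entry}
\label{sec:implementation}

\subsection{Equilibrium after acceptance}

Call $m$ \emph{on path} if $p_m(\overline x_N(z))>0$, and put
\begin{equation}
J_z(\theta,\omega,c,m)=\lambda_N(\theta\mid z)\,\mu(\omega)\times
\begin{cases}
\rho\,\pi^\theta(m\mid\omega),&c=1,\\
(1-\rho)\,\overline\sigma^\theta(m\mid\omega),&c=0.
\end{cases}
\label{eq:joint}
\end{equation}
In a \emph{direct-following assessment}, each active sender type plays
$\overline\sigma^\theta$.  After an on-path $m$, the receiver holds the belief
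$J_z(\cdot,m)/p_m(\overline x_N(z))$ and chooses $m$.  At any other information
set, she holds an arbitrary belief over its histories and best responds to it.

\begin{theorem}[Exact equilibrium; {\cite[Theorem~6.3]{ZL2026}}]
\label{thm:pbe}
Let $\tau\ge0$ and $z\in\calC_N(\tau)$.  Every direct-following assessment is a
PBE of $\Gamma(z)$, and it implements $x^\theta$ conditional on each active
type $\theta$.  On path, following beats every other action by at least
$\tau$, so it is the unique best response when $\tau>0$.
\end{theorem}

The verification is in Appendix~\ref{app:pbe}.  The static result
\cite[Theorem~6.1]{ZL2026} is the case $N=0$, with $\Theta$ taken to be the
support of the given belief.

\subsection{How likely is rejection?}

\begin{assumption}[Common support; {\cite[Assumption~6.4]{ZL2026}}]
\label{ass:support}
The set $S=\{m:p_m(x^\theta)>0\}$ is the same for all $\theta\in\Theta$.
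\end{assumption}

Let $\theta^\circ$ be the true type.  Set $P=x^{\theta^\circ}$,
$E=\{\theta:x^\theta=P\}$, and $w_E=\lambda_0(E)$.  The constants
of~\cite{ZL2026} are
\begin{gather*}
\pmin=\min_{m\in S}p_m(P),\qquad
R_R=\max_{\omega,a,a'}|u_R(a,\omega)-u_R(a',\omega)|,\\
A_E=\sum_{\theta\notin E}\sqrt{\frac{\lambda_0(\theta)}{w_E}},\qquad
b^\circ=\max_{\theta\notin E}b_\theta,\quad\text{where}\quad
b_\theta=\sum_{\omega,m}\sqrt{P_{\omega m}\,x^\theta_{\omega m}}.
\end{gather*}
If $E=\Theta$, we take $A_E=b^\circ=0$.  Throughout, $0^0=1$.  By
Cauchy--Schwarz, $b^\circ<1$.

\begin{theorem}[Entry into an exact equilibrium]
\label{thm:entry}
Suppose that Assumption~\ref{ass:support} holds and that $P$ has margin
$\gamma>0$.  Put $\kappa=4R_R/(\gamma\pmin)$.  For every $N\ge0$,
\begin{equation}
\Pr\nolimits_{\theta^\circ}\bigl(Z_N\notin\calC_N(\gamma/2)\bigr)
\le\sqrt\kappa\,A_E\,(b^\circ)^N.
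\label{eq:main}
\end{equation}
In particular, let $\eta\in(0,1)$ and suppose that one of the following holds:
\begin{enumerate}[leftmargin=2.2em,label=\textup{(\roman*)}]
\item $0<b^\circ<1$ and
\[
N\ge\frac1{h^\circ}\log\frac{A_E}{\eta\alpha^\circ},
\qquad\text{where}\quad h^\circ=-\log b^\circ,\quad
\alpha^\circ=\frac{\gamma\pmin}{4R_R+\gamma\pmin}=\frac1{1+\kappa};
\]
\item $E=\Theta$ and $N\ge0$;
\item $E\ne\Theta$, $b^\circ=0$, and $N\ge1$.
\end{enumerate}
Then, with probability at least $1-\eta$, the transcript lies in
$\calC_N(\gamma/2)$ and activates the exact PBE of Theorem~\ref{thm:pbe}.
\end{theorem}

The proof is in Appendix~\ref{app:entry}.  It rearranges one violated
obedience constraint and sums the result over transcripts.

The second assertion is \cite[Theorem~6.7]{ZL2026} in full.  The hypothesis
there, $P\in\mathcal F^{\theta^\circ}_{\rho,\gamma}$, means that $P$ is
implementable and has margin $\gamma$, and the two institutional assumptions
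there are built into Section~\ref{sec:environment}.  Zero cells, observationally
equivalent types, and the endpoints $\rho\in\{0,1\}$ are all allowed.  The
original argument gives \eqref{eq:main} with $1+\kappa$ in place of
$\sqrt\kappa$.  Thus in case~(i) the smaller sample size
$N\ge\log(\sqrt\kappa A_E/\eta)/h^\circ$ already suffices.

\subsection{Permanent acceptance and tightness}

The proof bounds the probability of each rejected transcript separately.  It
can therefore be summed over transcripts of different lengths.

\begin{proposition}[Permanent acceptance]
\label{prop:uniform}
In the setting of Theorem~\ref{thm:entry}, let $Z_0,Z_1,\ldots$ be the prefixes
of one infinite i.i.d.\ sample from $P$.  For every $N\ge0$,
\[
\Pr\nolimits_{\theta^\circ}
\bigl(Z_n\notin\calC_n(\gamma/2)\text{ for some }n\ge N\bigr)
\le\sqrt\kappa\,A_E\,(b^\circ)^N.
\]
\end{proposition}

\begin{proposition}[Tightness within a factor of two]
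\label{prop:tight}
For every $\gamma\in(0,1)$ and $\rho\in[0,1]$, there is an instance of
Theorem~\ref{thm:entry} with $\kappa=8/\gamma$ in which, for all $N\ge0$,
\[
\Pr\nolimits_{\theta^\circ}\bigl(Z_N\notin\calC_N(\gamma/2)\bigr)
=\tfrac12\sqrt\kappa\,A_E\,(b^\circ)^N>0.
\]
\end{proposition}

Both proofs are in Appendix~\ref{app:refinements}.  In the instances of
Proposition~\ref{prop:tight}, the original bound exceeds the true rejection
probability by the factor $2(1+\kappa)/\sqrt\kappa$, which diverges as
$\gamma\to0$.

\section{Conclusion}
\label{sec:conclusion}

Finite-sample implementation under opaque partial commitment can be proved
without estimating the receiver's beliefs.  Beliefs are needed to define the
equilibrium, but acceptance is a linear condition on likelihoods.  Working with
that condition directly shortens the proof and gives a bound that is tight in
the worst case up to a factor of two.  The economic scope remains that
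of~\cite{ZL2026}: the protocol is installed in advance, the sample cannot be
manipulated, and the equilibrium claim concerns the deployment game.

\appendix

\section{Proofs of the Implementation and Entry Theorems}
\label{app:main}

\subsection{Proof of exact equilibrium}
\label{app:pbe}

\begin{proof}[Proof of Theorem~\ref{thm:pbe}]
Under the prescribed play, $(\theta,\omega,c,m)$ has law $J_z$.  By
\eqref{eq:reduced-form} and \eqref{eq:predictive}, the pair $(\omega,m)$ has law
$x^\theta$ given an active $\theta$, and law $\overline x=\overline x_N(z)$
overall.  Hence the on-path beliefs are the conditional laws of $J_z$, as Bayes'
rule requires.  Under these beliefs, action $m$ beats $a\ne m$ by
$D_{m,a}(\overline x)/p_m(\overline x)\ge\tau$.  Off path, the receiver best
responds by construction.  Since $a=m$ almost surely, type $\theta$ implements
$x^\theta$.

At a sender node, $\theta$ is active, $\mu(\omega)>0$, and $\rho<1$.  By
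\eqref{eq:joint}, every $m\in\supp\overline\sigma^\theta(\cdot\mid\omega)$ is
then on path, and so it is followed.  By \eqref{eq:sender-best}, the sender
earns $\max_a u_S^\theta(a,\omega)$, which no deviation can exceed.
\end{proof}

\subsection{Proof of entry}
\label{app:entry}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
Write $L=L_{\theta^\circ}$, and consider a rejected transcript $z$ with
$L(z)>0$.  It is feasible, so for some $m$ and $a\ne m$ the linear function
$G=D_{m,a}-\frac\gamma2p_m$ is negative at $\overline x_N(z)$.  Here $m\in S$,
since otherwise $G$ would vanish at every $x^\theta$.  The inequalities
$\gamma p_m(P)\le D_{m,a}(P)\le R_R\,p_m(P)$ give $G(P)\ge\gamma\pmin/2$ and
$\gamma\le R_R$.  For every type, $G(x^\theta)\ge-R_R-\gamma/2\ge-2R_R$.
Clearing the denominator in \eqref{eq:predictive}, we obtain
\begin{equation}
0>\sum_\theta\lambda_0(\theta)L_\theta(z)\,G(x^\theta)
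\ge\frac{\gamma\pmin}{2}\,w_E\,L(z)
-2R_R\sum_{\theta\notin E}\lambda_0(\theta)L_\theta(z).
\label{eq:linear}
\end{equation}
Thus $L(z)\le(\kappa/w_E)\sum_{\theta\notin E}\lambda_0(\theta)L_\theta(z)$.
Multiply by $L(z)$, take square roots, and use $\sqrt{s+t}\le\sqrt s+\sqrt t$:
\begin{equation}
L(z)\le\sqrt\kappa\sum_{\theta\notin E}
\sqrt{\frac{\lambda_0(\theta)}{w_E}}\,\sqrt{L(z)L_\theta(z)}.
\label{eq:pointwise}
\end{equation}
Summed over these $z$, the left side is the rejection probability.  Summed over
all $z\in(\Om\times\M)^N$, the right side is at most
$\sqrt\kappa A_E(b^\circ)^N$, because $\sum_z\sqrt{L(z)L_\theta(z)}$ is the
expansion of the power $b_\theta^N$.  This proves \eqref{eq:main}.

In case~(i), $A_E(b^\circ)^N\le\eta/(1+\kappa)$ and $\sqrt\kappa\le1+\kappa$, so
the bound is at most $\eta$.  In cases~(ii) and~(iii) it is zero.
Theorem~\ref{thm:pbe} applies to every accepted transcript.
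\end{proof}

\section{Proofs of the Refinements}
\label{app:refinements}

The first argument is the standard first-passage decomposition behind Ville's
inequality~\cite{Ville1939}.

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $F$ consist of the rejected transcripts $z$ of length at least $N$ that have
$L(z)>0$ and no rejected proper prefix of length at least $N$.  The events
``the sample begins with $z$,'' for $z\in F$, are disjoint, and the probability
to be bounded is $\sum_{z\in F}L(z)$.

For $\theta\notin E$, write
$\sqrt{P_{\omega m}x^\theta_{\omega m}}=b_\theta T_{\omega m}$ with $T$ a
probability distribution, chosen arbitrarily if $b_\theta=0$.  A transcript of
length $n\ge N$ satisfies
\[
\sqrt{L(z)L_\theta(z)}=b_\theta^{\,n}\,T^{\otimes n}(z)
\le(b^\circ)^N\,T^{\otimes n}(z).
\]
As $z$ ranges over $F$, the last factors are probabilities of disjoint events
under i.i.d.\ sampling from $T$.  Hence
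$\sum_{z\in F}\sqrt{L(z)L_\theta(z)}\le(b^\circ)^N$.  Now sum
\eqref{eq:pointwise} over $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $b=(1-\gamma)/2$.  A state is a pair $(i,j)$ of independent bits, with $i$
uniform and $\Pr(j=0)=b$.  Let $\A=\{0,1\}$, and pay the receiver $1$ if $a=i$
and $0$ otherwise.  There are two types.  The true type recommends $1-i$ when
$j=0$ and $i$ when $j=1$.  The false type always recommends $1-i$; call its
reduced form $Q$.  Sender payoffs are constant and each type uses its rule for
both kernels, so \eqref{eq:sender-best} holds and $\rho$ is irrelevant.  The
prior odds of the false type against the true type are $\gamma/2$.

For both messages, $p_m(P)=p_m(Q)=1/2$, $D_{m,1-m}(P)=(1-2b)/2=\gamma/2$, and
$D_{m,1-m}(Q)=-1/2$.  So Assumption~\ref{ass:support} holds and $P$ has margin
$\gamma$.  Moreover $R_R=1$, $\kappa=8/\gamma$, $A_E=\sqrt{\gamma/2}$, and
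$b^\circ=b$.  The right side of \eqref{eq:main} is therefore $2b^N$.

Under the true type, an observation with $j=1$ eliminates the false type, and
the test passes.  If every observation has $j=0$, the posterior equals the
prior.  The test then fails, because $G=D_{m,1-m}-\frac\gamma2p_m$ satisfies
\[
G(P)+\frac\gamma2\,G(Q)
=\frac\gamma4-\frac\gamma2\Bigl(\frac12+\frac\gamma4\Bigr)
=-\frac{\gamma^2}8<0.
\]
The rejection probability is exactly $b^N$.
\end{proof}

\end{document}
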